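# Near-Optimal Anonymous Routing without Cover Traffic, for Every Undirected Network and Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Protocols such as Crowds relay a message through a network in order to hide its initiator, leaving the adversary with a hypothesis-testing problem. We ask how hard this problem can be made by the choice of the protocol. We consider one message, no cover traffic, a connected undirected network of $n$ users who can all contact the server, and a passive adversary who holds the server and some users.

Our main result is that, for every prior, an explicit linear program determines the least achievable probability of a correct guess. It does so within a factor 3 if users are corrupted independently, and within a factor 6 against the worst coalition of a given size. The matching protocol needs no cryptography.

We also find the cost of not knowing the prior, in the worst case over networks. It is a factor $\Theta(\log n)$ under independent corruption at a common rate, and $\Theta(\sqrt n)$ against worst coalitions, the latter already for one corrupted user. Finally, under corruption at a common rate, Crowds with long paths is optimal for the uniform prior up to a factor $3/2$ and an additive $1/n$, but can lose a factor $\Omega(\sqrt n)$ for other priors.

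## 1 Introduction

An anonymity protocol defines a channel from the identity of the initiator to the observations of the adversary. The Bayes' risk $P_e$ of this channel is the probability that the adversary's best guess is wrong. Chatzikokolakis, Palamidessi and Panangaden [6] described $P_e$ as a function of the prior by means of its corner points. They illustrated the method on Crowds [21], run on a small toroidal grid instead of the usual clique.

That analysis starts from a given protocol, but the goal behind it is to make the risk large. On a restricted network this becomes a design problem, in which the network and the prior interact. Two suspects can be confused only if their messages can reach a common place unobserved, and an unlikely suspect gives little cover to a likely one. The space of protocols is also vast: they may encrypt, choose routes at the source, or spread many copies of a message.

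We solve the design problem up to a small constant factor in the adversary's probability of success $1-P_e$. The answer is the cost of the cheapest assignment of capacities to links that lets each user, taken alone, send a flow equal to her prior probability to the server.

### 1.1 Contribution

All results concern a single message, a passive adversary who holds the server, and protocols in which users other than the initiator stay silent until contacted.

1. For every connected undirected network, every prior, and arbitrary independent corruption probabilities, the optimal value of $1-P_e$ lies between $\Psi/3$ and $\Psi$, where $\Psi$ is the value of a linear program (Theorem 4.2). This determines the optimal conditional min-entropy [22] within $\log_2 3$ bits. Against the worst coalition of size $k$ the factor is 6 (Theorem 4.3).

2. The lower bound uses only the first message that the adversary receives. The upper bound holds even if he reads all headers, has a clock, and sees everything that happens afterwards. Encryption and multiple copies therefore gain at most these constant factors.

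3. Every network has one protocol that is within $O(\log n)$ of the optimum for all priors and all common corruption rates. On the toroidal grid no prior-independent protocol improves this order. Against worst coalitions the tight order is $\sqrt n$ (Section 5).

4. Under corruption at a common rate, Crowds with long paths is nearly optimal for the uniform prior on every network. For other priors it can be far from optimal (Section 6).

The factors apply to $1-P_e$. They do not give a multiplicative estimate of $P_e$ when $P_e$ is small.

### 1.2 Related work

The corner points of [6] were later used to find the prior that minimizes the ratio of posterior to prior risk [5]. Feigenbaum, Johnson and Syverson [9] analyzed onion routing under general user behaviour. These works treat a fixed protocol.

The closest optimality results concern special networks. Danezis et al. [7] showed that the path-length distribution of Crowds is optimal on the clique for a given mean latency. Bojja Venkatakrishnan, Fanti and Viswanath [4] proved a lower bound for uniformly distributed senders, and nearly attained it on an overlay built for the purpose. On general graphs, Guerraoui et al. [11] gave connectivity obstructions to differentially private gossip, and positive results for expanders. Bounds in terms of latency and cover traffic are surveyed in [18], and unequal corruption probabilities appear in [16]. We know of no earlier result that determines the optimum, up to a constant, for each network and each prior.

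Khouzani and Malacaria [17] choose random anonymity sets so as to flatten the posterior, in a setting without a network. Our protocol combines this idea with the tree packing theorem of Bang-Jensen, Frank and Jackson [3].

Several other tools come from network design. Our linear program is of the kind studied by Goemans and Bertsimas [10], and the uncrossing argument is standard [14]. Random hierarchies [8] are a usual tool in oblivious and universal design [2, 15]. Our hard instances adapt known ones: grids [1], diamond graphs [13], and the example of [12] for vertex congestion.

### 1.3 Plan of the paper

Section 2 sets up the model. Section 3 introduces the linear program and studies its primal and dual solutions. Section 4 contains the main result. Section 5 treats protocols that do not depend on the prior, and Section 6 applies the results to Crowds.

## 2 Routing protocols, hypothesis testing and probability of error

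A *network* is a connected simple undirected graph $G=(\mathcal A,E)$ on $n\ge2$ users. We obtain $\hat G$ by adding a server $s$ adjacent to every user. An *arc* $(u,v)$ is an edge of $\hat G$ directed from its tail $u$ to its head $v$.

In an execution, the initiator acts first, other users act only after being contacted, and the server is eventually contacted. We record the first contacts in order of arrival.

**Definition 2.1** *A* trace from $a$ *is a sequence of arcs $(u_1,v_1),\dots,(u_m,v_m)$ such that $a,v_1,\dots,v_m$ are distinct, $v_m=s$, and $u_i\in\{a,v_1,\dots,v_{i-1}\}$ for each $i$. A* protocol *$\Pi$ assigns to each user $a$ a distribution on the traces from $a$.*

Random walks, source routing and gossip all give protocols in this sense, whatever the contents of their messages.

The adversary holds $s$ and a *coalition* $B\subseteq\mathcal A$. He is passive, so the trace is independent of $B$. If the initiator $a$ is in $B$, the observable is $a$ itself. Otherwise it is the first arc of the trace with head in $B\cup\{s\}$. The *detected user* is $a$ in the first case, and the tail of the arc in the second. Unlike [6], we keep corrupted users among the hypotheses, and we need not condition on a detection, since the server is always reached.

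This defines a channel $p_B(o|a)$. For a prior $x$, the MAP rule succeeds with probability

$$V(\Pi,B,x)=1-P_e(x)=\sum_o\max_a x_a\,p_B(o|a).$$

The sum is homogeneous in $x$, and we use it for all $x\ge0$. We write $1_S$ for the indicator vector of a set $S$.

We consider two ways of forming the coalition.

* *Independent corruption.* Each user $v$ is in $B$ independently with probability $q_v$, and $q_s=1$. We put $V_q(\Pi,x)=\mathbb E_B\,V(\Pi,B,x)$. If $q_v=q$ for all users, we speak of a *common rate* $q$.
* *Worst coalition.* For an integer $1\le k\le n$, we put $V_k(\Pi,x)=\max_{|B|\le k}V(\Pi,B,x)$.

The minima over all protocols are denoted by $V^*_q(x)$ and $V^*_k(x)$. The minimizing protocol may depend on $G$, on $x$, and on $q$ or $k$.

The protocols that we construct use unencrypted headers. We prove their bounds against a *strong adversary*, who also sees all messages, headers and clock readings from the first interception onwards.

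## 3 Cut programs and their solutions

For $X\subseteq\mathcal A$, let $\delta(X)$ be the set of edges of $\hat G$ with exactly one end in $X$. Let $x^*(X)=\max_{a\in X}x_a$, with $x^*(\emptyset)=0$. For a vector $z$ on the edges, $z(F)$ is its sum over $F$, and $z(v)$ is its sum over the edges at $v$.

**Definition 3.1** *A vector $z\ge0$ on the edges of $\hat G$* supports *$x$ if $z(\delta(X))\ge x^*(X)$ for all $X\subseteq\mathcal A$. With $z$ ranging over these vectors, we define*

$$\Psi_q(x)=\min_z\Big[z(s)+\sum_{v\in\mathcal A}q_v\big(x_v+z(v)\big)\Big],$$

$$\Psi_k(x)=\min_z\max_{|B|\le k}\Big[z(s)+\sum_{v\in B}\big(x_v+z(v)\big)\Big].$$

By the max-flow min-cut theorem, $z$ supports $x$ exactly when each $a$ can send a flow $x_a$ to $s$ within the capacities $z$. Both quantities are therefore values of linear programs of polynomial size. They are convex, homogeneous and piecewise linear in $x$.

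**Example 3.2** If $S$ induces a connected subgraph, then at a common rate $q$ we have $\Psi_q(1_S)\le1+3q|S|$. It suffices to put $z=1$ on a spanning tree of $S$ and on one edge from $S$ to $s$.

We first turn primal solutions into trees. A *routing tree* is a subtree of $\hat G$ that contains $s$, with all edges directed towards $s$.

**Proposition 3.3** *If $z$ supports $x$, there are weights $\mu_T\ge0$ on the routing trees such that*

$$\sum_{T\ni a}\mu_T\ge x_a\ \text{ for each user }a,\qquad \sum_{T\ni(u,v)}\mu_T\le z_{uv}\ \text{ for each arc }(u,v).$$

**Proof** We use the following theorem of [3]. Suppose that in a directed multigraph every vertex other than $s$ has in-degree at least its out-degree, and let $\lambda(a)$ be the maximum number of arc-disjoint paths from $s$ to $a$. Then for every integer $K\ge1$ there are $K$ arc-disjoint arborescences directed away from $s$, not necessarily spanning, such that each $a$ lies in at least $\min\{K,\lambda(a)\}$ of them.

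Let $x\ne0$ and $z$ be rational with common denominator $N$. Replace each edge $e$ by $Nz_e$ arcs in each direction. In-degrees then equal out-degrees, and $\lambda(a)\ge Nx_a$. Apply the theorem with $K=N\max_a x_a$, reverse the arborescences, and give each of them weight $1/N$.

For real data, approximate $z$ from above and $x$ from below by rational vectors, and take a convergent subsequence of the weights. □

Next we turn to the dual. It charges an edge for both of its ends, whereas a message is intercepted only at the receiving end. The following proposition removes the charge for the sending end.

**Proposition 3.4** *Let $I=\sum_a q_ax_a$. There are weights $y'_X\ge0$ on the subsets of $\mathcal A$ such that*

1. $\sum_X y'_X\,x^*(X)\ge\Psi_q(x)-2I$;
2. $\sum_{X\ni u}y'_X\le1$ *for every user $u$;*
3. $\sum_{X:\,u\in X,\,v\notin X}y'_X\le2q_v$ *for all adjacent users $u,v$.*

**Proof** The objective defining $\Psi_q$ equals $I+\sum_{uv}(q_u+q_v)z_{uv}$. By duality,

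$$\Psi_q(x)-I=\max\Big\{\sum_{X\ne\emptyset}y_X\,x^*(X)\ :\ y\ge0,\ \sum_{X:\,uv\in\delta(X)}y_X\le q_u+q_v\ \text{ for all edges }uv\text{ of }\hat G\Big\}.\tag{1}$$

The feasible region is compact. Among the optimal solutions, take one that minimizes $\sum_X y_X|X|(n+1-|X|)$.

We claim that any two sets in its support are nested or disjoint. Suppose that $X$ and $Y$ are neither. If $X\cap Y$ contains a user attaining $x^*(X)$ or $x^*(Y)$, move a small weight from $X,Y$ to $X\cap Y,\,X\cup Y$. Otherwise move it to $X\setminus Y,\,Y\setminus X$. In both cases the objective does not decrease and the load on no edge increases. The secondary objective decreases strictly, because $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ are nonempty and $s\notin X\cup Y$. This contradiction proves the claim.

Thus the sets of the support that contain a given user form a chain. For $X$ in the support, $u\in X$ and $0\le t<y_X$, define

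$$h_u(X,t)=t+\sum_{Y:\,u\in Y\subsetneq X}y_Y,\qquad X_t=\{u\in X: h_u(X,t)\ge q_u\}.$$

Give the set of pairs $(X,t)$ Lebesgue measure in $t$, and let $y'_Z$ be the measure of the pairs with $X_t=Z$. The function $h_u$ maps the pairs with $u\in X$ bijectively onto $[0,\sum_{X\ni u}y_X)$, and it preserves measure. Hence

$$\text{the pairs with }u\in X\setminus X_t\text{ have measure at most }q_u.\tag{2}$$

For property 1, integrate the inequality $x^*(X)\le x^*(X_t)+\sum_{u\in X\setminus X_t}x_u$ and use (2).

For property 2, the constraint of the edge $us$ gives $\sum_{X\ni u}y_X\le q_u+1$. So the pairs with $h_u\ge q_u$ have measure at most 1.

For property 3, consider the pairs with $u\in X_t$ and $v\notin X_t$. Those with $v\in X$ have measure at most $q_v$, by (2). The sets that contain $u$ but not $v$ form an initial segment of the chain of $u$, of total weight at most $q_u+q_v$. On this segment the condition $h_u\ge q_u$ leaves measure at most $q_v$. □

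For worst coalitions we shall also need trees of small degree. Let $\kappa(H)$ be the number of components of a graph $H$.

**Proposition 3.5** *For every integer $D\ge1$ there is $X\subseteq\mathcal A$ such that $\kappa(G-X)>D|X|$ and every component of $G-X$ has a spanning tree of maximum degree at most $D+2$.*

**Proof** Choose $X$ maximizing $\kappa(G-X)-D|X|$. The maximum is at least 1, its value at $\emptyset$. By maximality, each component $H$ satisfies $\kappa(H-Y)\le D|Y|+1$ for all $Y\subseteq H$. Win's theorem [23] states that, for $\Delta\ge3$, a connected graph with $\kappa(H-Y)\le(\Delta-2)|Y|+2$ for all $Y$ has a spanning tree of maximum degree at most $\Delta$. Take $\Delta=D+2$. □

## 4 The optimal Bayes' risk of a network

The idea of the lower bound is that every protocol induces capacities on the arcs. A message that starts in a set $X$ is either detected in $X$ or reaches the boundary of $X$ unobserved. Both outcomes contribute to the adversary's success.

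Fix a protocol $\Pi$, and assume independent corruption. For an arc $e$, let $r_a(e)$ be the probability, with initiator $a$, that $a\notin B$, that $e$ occurs in the trace, and that no earlier arc has its head in $B$. Put

$$w(e)=\max_a x_a\,r_a(e).$$

**Lemma 4.1** *With initiator $a$, the observable is $(u,v)$ with probability $q_vr_a(u,v)$. Moreover,*

$$V_q(\Pi,x)\ \ge\ \sum_a q_ax_a+\sum_{(u,v)}q_v\,w(u,v),\tag{3}$$

*and whenever $a\in X\subseteq\mathcal A$,*

$$\Pr\nolimits_a[\text{the detected user is in }X]+\sum_{u\in X,\ v\in\mathcal A\setminus X}r_a(u,v)\ \ge\ 1.\tag{4}$$

**Proof** Fix a trace containing $(u,v)$. The vertex $v$ differs from $a$ and from the earlier heads, so its corruption is independent of theirs. This gives the first statement. Inequality (3) follows because the expectation over $B$ of a maximum is at least the maximum of the expectations.

For (4), let $e$ be the first arc of the trace whose head is outside $X$. It exists because the trace ends at $s$. All arcs up to and including $e$ have their tails in $X$. So if the detected user is outside $X$, then $a\notin B$ and none of these arcs has its head in $B\cup\{s\}$. In that case the head of $e$ is a user, and the event defining $r_a(e)$ occurs. □

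We can now prove the main result.

**Theorem 4.2** *For every network, every prior $x$, and all independent corruption probabilities $q$,*

$$\tfrac13\,\Psi_q(x)\ \le\ V^*_q(x)\ \le\ \Psi_q(x).$$

*The upper bound is achieved without encryption, against the strong adversary.*

**Proof**

**Lower bound.** Fix $\Pi$, and split the right side of (3) into

$$I=\sum_a q_ax_a,\qquad J=\sum_{(u,v):\,v\ne s}q_v\,w(u,v),\qquad K=\sum_u w(u,s).$$

Put $m_u=q_ux_u+\sum_v q_vw(u,v)$, where the sum includes $v=s$. Then $\sum_u m_u=I+J+K$.

For $a\in X$, the probability in (4) equals $q_a+\sum_{u\in X}\sum_v q_vr_a(u,v)$. Multiplying (4) by $x_a$ and maximizing over $a\in X$, we obtain

$$x^*(X)\le\sum_{u\in X}m_u+\sum_{u\in X,\ v\in\mathcal A\setminus X}w(u,v).$$

Sum these inequalities with the weights $y'_X$ of Proposition 3.4. Its three properties give

$$\Psi_q(x)-2I\ \le\ (I+J+K)+2J.$$

Hence $\Psi_q(x)\le3(I+J+K)\le3V_q(\Pi,x)$.

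**Upper bound.** Let $z$ support $x$, and take $\mu$ from Proposition 3.3. The protocol is as follows.

* The initiator $a$ chooses a routing tree $T\ni a$ with probability proportional to $\mu_T$, and writes $T$ in the header.
* The message follows $T$ to the server. Each user $u$ on the way, including $a$, sends it at time $n-\mathrm{depth}_T(u)$.

A user with $x_a=0$ may simply contact the server.

For every $a$, the joint probability of $(a,T)$ is

$$\frac{x_a\,\mu_T}{\sum_{T'\ni a}\mu_{T'}}\ \le\ \mu_T.$$

Fix $B$. Corrupted initiators contribute at most $\sum_{v\in B}x_v$ to the probability of success. With an honest initiator, the whole view of the strong adversary is determined by $T$ and by the first intercepted arc $e$. Each pair $(T,e)$ contributes at most $\mu_T$. Summing over the arcs with head in $B\cup\{s\}$, we find that the probability of success is at most

$$z(s)+\sum_{v\in B}\big(x_v+z(v)\big).\tag{5}$$

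It remains to average over $B$ and to choose $z$ optimally. □

**Theorem 4.3** *For every network, every prior $x$ and every $1\le k\le n$,*

$$\tfrac16\,\Psi_k(x)\ \le\ V^*_k(x)\ \le\ \Psi_k(x).$$

*The upper bound is again achieved without encryption, against the strong adversary.*

**Proof** The upper bound follows from (5), which holds for every $B$.

The polytope $\{q\in[0,1]^{\mathcal A}:\sum_v q_v\le k\}$ has as its vertices the indicators of the sets of size at most $k$. By the minimax theorem, it contains a point $q$ with $\Psi_q(x)=\Psi_k(x)$.

Suppose that $B=B_1\cup\dots\cup B_r$ with $r\ge1$. Assign each observable $o$ for $B$ to a set $B_i$ that contains the corrupted initiator or the head of the arc, and assign arcs into $s$ to $B_1$. Then $p_B(o|a)\le p_{B_i}(o|a)$ for all $a$. Consequently $V(\Pi,B,x)\le\sum_iV(\Pi,B_i,x)$.

Every $B$ is a union of at most $1+|B|/k$ sets of size at most $k$. Since $\mathbb E|B|\le k$, we get $V_q(\Pi,x)\le2V_k(\Pi,x)$. Theorem 4.2 now gives $\Psi_k(x)\le6V_k(\Pi,x)$. □

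For rational data, both protocols can be constructed in polynomial time, since Post and Swamy [20] give a polynomial-time weighted version of the packing theorem. If the initiator reuses her tree, further runs show a fixed coalition nothing new, so the risk does not decay under repetition.

The uniform priors on nonempty subsets are the corner points of the prior risk $1-\max_a x_a$ [6]. They also govern the optimal posterior risk.

**Corollary 4.4** *Let $\hat V_q(x)$ be the minimum of $\sum_S\lambda_SV^*_q(1_S)$ over all decompositions $x=\sum_S\lambda_S1_S$ with $\lambda\ge0$. Then $\hat V_q(x)$ and $V^*_q(x)$ are within a factor 3 of each other.*

**Proof** We show that $\hat V_q(x)$ also lies in $[\Psi_q(x)/3,\Psi_q(x)]$. The lower bound follows from Theorem 4.2, because $\Psi_q$ is convex and homogeneous.

For the upper bound, take $\mu$ for an optimal $z$. Given $T$, form a random set $S$ by keeping each user $a\in T$ with probability $x_a/\sum_{T'\ni a}\mu_{T'}$. Then $x=\sum_T\mu_T\,\mathbb E\,1_S$. Routing along $T$ shows that

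$$V_q^*(1_S)\le\sum_{a\in S}q_a+\sum_{(u,v)\in T}q_v.$$

Taking expectations and summing with the weights $\mu_T$ gives at most $\Psi_q(x)$. □

The choice of decomposition matters. A deterministic protocol in effect decomposes $x$ into its level sets, and this can be much worse. The following is proved in the appendix.

**Proposition 4.5** *For infinitely many $n$ there are a network, a prior $x$ and a common rate $q$ such that every deterministic protocol satisfies $V_q(\Pi,x)\ge\Omega(\log n)\,V^*_q(x)$.*

**Example 4.6 (Uniform prior, worst coalition)** Let

$$M=\max_{X\subseteq\mathcal A}\ \kappa(G-X)\,\min\{1,k/|X|\},$$

where the minimum is 1 for $X=\emptyset$. For the uniform prior,

$$\frac{\max\{k,M\}}{6n}\ \le\ V_k^*\ \le\ \frac{5k+2M}{n}.$$

So the only obstacle to the order $k/n$ known for the clique is a small set whose removal leaves many components.

For the lower bound, note that any $z$ supporting any $x$ satisfies

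$$\sum_{H\text{ component of }G-X}x^*(H)\ \le\ z(s)+\sum_{v\in X}z(v).\tag{6}$$

Corrupting the $\min\{k,|X|\}$ users of $X$ with the largest $z(v)$ gives $\Psi_k(1_{\mathcal A})\ge M$. Clearly $\Psi_k(1_{\mathcal A})\ge k$ as well, and Theorem 4.3 applies.

For the upper bound, define a protocol $\Pi_D$ from the set $X$ and the trees of Proposition 3.5. Each component routes along its tree to a fixed root, who contacts the server. Users of $X$ contact the server directly. The timing is as in Theorem 4.2. A coalition of size at most $k$ can then obtain

* at most $(D+3)k$ observables at its own members,
* at most $|X|$ observables from users of $X$ contacting the server, and
* one observable from the root of each component.

Take $D=\lfloor M/k\rfloor+1$. Then $\kappa(G-X)>D|X|$ forces $|X|<k$, and hence $\kappa(G-X)\le M$. There are thus at most $5k+2M$ observables, and each contributes at most $1/n$.

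## 5 Protocols that do not depend on the prior

A designer may not know the adversary's prior. In this section we compare a single protocol with the optimum for every prior at once.

**Independent corruption** Here the cost of not knowing the prior is logarithmic.

**Theorem 5.1** *Every network has a protocol $\Pi$ such that $V_q(\Pi,x)\le O(\log n)\,V^*_q(x)$ for all priors $x$ and all common rates $q$. The bound also holds against the strong adversary.*

**Proof** By [8], there is a random hierarchy of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $\mathcal A$ with the following properties. Each partition refines the next, $\mathcal P_0$ consists of singletons, and $\mathcal P_h=\{\mathcal A\}$. The parts of $\mathcal P_i$ have diameter at most $2^i$ in the metric of $G$. Finally, if $E_i$ is the set of edges of $G$ joining different parts of $\mathcal P_i$, then

$$\sum_i2^i\Pr[e\in E_i]\le C\log n\quad\text{for every }e\in E,\tag{7}$$

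where $C$ is an absolute constant.

The initiator samples the hierarchy, independently of her identity. Each part has a fixed leader. In phase $i<h$, the message follows a fixed shortest path from the leader of the initiator's part $X\in\mathcal P_i$ to the leader of the part of $\mathcal P_{i+1}$ containing $X$. The phase lasts exactly $2^{i+1}$ time steps, and the header holds only the hierarchy and $(i,X)$. The last leader contacts the server. The path of phase $i$ has at most $3\cdot2^i$ users, so it meets $B$ with probability at most $3q2^i$.

Let $j=\min\{h,\lceil\log_2(1/q)\rceil\}$, with $j=h$ if $q=0$. Fix the hierarchy and $B$. If the first path that meets $B$ belongs to a phase $i<j$, the adversary's view is determined by $(i,X)$. Otherwise it is determined by the initiator's part in $\mathcal P_j$. His probability of success is therefore at most

$$\mathbb E\Big[\sum_{i<j}3q2^i\sum_{X\in\mathcal P_i}x^*(X)+\sum_{X\in\mathcal P_j}x^*(X)\Big].$$

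Let $z$ attain $\Psi_q(x)$. Then $\sum_{X\in\mathcal P_i}x^*(X)\le z(s)+2z(E_i)$. Moreover $q2^j\le2$, and either $q2^j\ge1$ or $E_j=\emptyset$. By (7), the expectation is at most

$$7z(s)+6q\sum_i2^i\,\mathbb E\,z(E_i)\ \le\ 7z(s)+6Cq\,z(E)\log n\ \le\ (7+3C\log n)\,\Psi_q(x).$$

Theorem 4.2 concludes the proof. □

This order is optimal on toroidal grids, the networks of the example in [6], even when the rate is known.

**Theorem 5.2** *Let $G$ be the $N\times N$ toroidal grid with $N\ge16$. Let $L=\lfloor N/4\rfloor$ and $q=1/L$. For every protocol $\Pi$ there is a prior $x$ with*

$$V_q(\Pi,x)\ge\frac{\ln L}{64}\,V^*_q(x).$$

**Proof** Let $S$ be a segment of $L$ consecutive users, with a uniformly random first user and an independent uniformly random direction, horizontal or vertical. By Example 3.2 and Theorem 4.2, $V^*_q(1_S)\le4$. It suffices to show that $\mathbb E\,V_q(\Pi,1_S)\ge(\ln L)/16$.

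Put $R=\lfloor\sqrt L\rfloor$. For $0\le h\le R$, let $Q(a,h)$ be the square of $(2h+1)^2$ users centred at $a$. Let $S_h$ consist of every $(2h+1)$-th user of $S$, starting from the first. Then $|S_h|\ge L/(2h+1)$, and the squares $Q(a,h)$ with $a\in S_h$ are disjoint. Since $L+2R+2\le N$, nothing wraps around the torus.

Let $\theta$ be the average, over all users $a$, of the probability that with initiator $a$ the detected user is in $Q(a,R)$. The adversary can accuse $a\in S_R$ whenever the detected user is in $Q(a,R)$. Hence

$$\mathbb E\,V_q(\Pi,1_S)\ \ge\ \theta\,|S_R|\ \ge\ \theta\sqrt L/3\ \ge\ \theta(\ln L)/8.$$

By (4), for each $h\le R$ the sum of $r_a$ over the grid arcs leaving $Q(a,h)$ is at least $1-\theta$ on average over $a$. For $a\in S_h$, keep only those arcs that are perpendicular to $S$. In expectation this keeps half of the sum.

The arcs kept are distinct for different $a\in S_h$. They are also distinct for different $h$, since they lead from distance $h$ to distance $h+1$ from the line of $S$. Inequality (3) then gives

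$$\mathbb E\,V_q(\Pi,1_S)\ \ge\ q\sum_{h=0}^R\frac{L}{2h+1}\cdot\frac{1-\theta}{2}\ \ge\ (1-\theta)(\ln L)/8.$$

Averaging the two bounds proves the claim. □

**Worst coalition** If the adversary chooses whom to corrupt, the cost is polynomial.

**Theorem 5.3** *Every network has a protocol $\Pi$ such that $V_k(\Pi,x)\le O(\sqrt n)\,V_k^*(x)$ for all $x$ and $k$. Conversely, for infinitely many $n$ there is a network on which every protocol has $V_1(\Pi,x)\ge\Omega(\sqrt n)\,V_1^*(x)$ for some $x$.*

**Proof** Take the protocol $\Pi_D$ of Example 4.6 with $D=\lceil\sqrt n\rceil$, so that $|X|\le\sqrt n$. The first two kinds of observables number at most $(D+3+|X|)k$. The protocol is deterministic, so they come from disjoint sets of initiators. Any $k$ entries of $x$ sum to at most $\Psi_k(x)$, so these observables contribute at most $(D+3+|X|)\Psi_k(x)$. By (6), the third kind contributes at most $(|X|+1)\Psi_k(x)$. Now apply Theorem 4.3.

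For the converse, take a clique of $m\ge3$ hubs. For each pair $\{i,j\}$ of hubs, add a user $t_{ij}=t_{ji}$ adjacent to both. Then $n=m(m+1)/2$.

Given a protocol, let $\pi_{ij}$ be the probability that the first arc of the trace from $t_{ij}$ has head $i$ or $s$. Since $\pi_{ij}+\pi_{ji}\ge1$, some hub $i$ has $\sum_{j\ne i}\pi_{ij}\ge(m-1)/2$. Let $x$ be uniform on $\{t_{ij}:j\ne i\}$. By accusing the detected user, the coalition $\{i\}$ succeeds with probability at least $1/2$.

A protocol designed for $x$ sends the message from $t_{ij}$ to $j$, and then along a fixed path through the hubs other than $i$ to the server. A coalition of size at most one can then obtain at most three observables. Hence $V_1^*(x)\le3/(m-1)$. □

## 6 Application: Crowds

In Crowds on a network $G$, the initiator sends the message to a uniformly random neighbour. Each later holder does the same with probability $p_f<1$, and otherwise contacts the server. We call this protocol $\mathcal C_{p_f}$. It uses no global knowledge of the network, yet for the uniform prior little can be gained over it.

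**Theorem 6.1** *On every network, for the uniform prior $x$ and every common rate $q$,*

$$\lim_{p_f\to1}V_q(\mathcal C_{p_f},x)\ \le\ q+2q(1-q)+\frac1n\ \le\ \frac32\,V_q^*(x)+\frac1n.$$

**Proof** We use two classical facts about the effective resistance $\mathcal R(u,v)$ in $G$ with unit resistors (see [19]). A simple random walk from $u$ visits $u$ on average $\deg(u)\mathcal R(u,v)$ times before hitting $v$. Also, $\sum_{uv\in E}\mathcal R(u,v)=n-1$, which is Foster's identity.

Let $B\ne\emptyset$. As $p_f\to1$, the channel converges to that of the simple random walk stopped at $B$. For $a,u\notin B$, let $g(a,u)$ be the expected number of visits of this walk to $u$ when it starts from $a$. For each neighbour $v\in B$ of $u$,

$$p_B\big((u,v)\,|\,a\big)=\frac{g(a,u)}{\deg(u)}\le\frac{g(u,u)}{\deg(u)}\le\mathcal R(u,v).$$

The limiting probability of success is thus at most

$$\frac1n\Big(|B|+\sum_{uv\in E,\ u\notin B,\ v\in B}\mathcal R(u,v)\Big).$$

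Each edge has exactly one end in $B$ with probability $2q(1-q)$. By Foster's identity, the expectation of this expression is at most $q+2q(1-q)$.

If $B=\emptyset$, the law of the last holder tends to the stationary law, whoever the initiator is. The probability of success then tends to $1/n$. This proves the first inequality.

For the second, we argue as in [4]. In any protocol the first arc leaves the initiator, and its head belongs to the adversary with probability at least $q$. Accusing the detected user gives $V_q^*(x)\ge q+q(1-q)$. Finally, $q+2q(1-q)\le\frac32\big(q+q(1-q)\big)$. □

The restriction to the uniform prior cannot be dropped.

**Example 6.2** Take a path of $m\ge2$ users, and attach $m$ leaves to each of them, so that $n=m(m+1)$. Let $q=1/m$, and let $x$ be uniform on the path. By Example 3.2 and Theorem 4.2, $V_q^*(x)\le4/m$.

Against Crowds, the adversary accuses the path user nearest to the detected user. With probability at least $1-1/e$, the initiator has a corrupted leaf. In that case the guess can fail only if the message moves to a neighbour on the path before it moves to that leaf, which has probability at most $2/3$. Hence, for every $p_f$,

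$$V_q(\mathcal C_{p_f},x)\ge\frac{1-1/e}{3}>\frac15.$$

On this network Crowds loses a factor $\Omega(\sqrt n)$, whereas the protocol of Theorem 5.1 loses $O(\log n)$ without knowing the prior either.

Our constant-factor protocols carry a tree in the header. We leave open whether forwarding without a header, with probabilities tuned to the network and the prior, always achieves a constant factor.

## References

[1] N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing*, 24(1), 1995.

[2] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *Proc. of FOCS*, 1997.

[3] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8(2), 1995.

[4] S. Bojja Venkatakrishnan, G. Fanti, and P. Viswanath. Dandelion: Redesigning the Bitcoin network for anonymity. *Proc. ACM on Measurement and Analysis of Computing Systems*, 1(1), 2017.

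[5] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso. Bayes security: A not so average metric. In *Proc. of CSF*, 2023. arXiv:2011.03396.

[6] K. Chatzikokolakis, C. Palamidessi, and P. Panangaden. Probability of error in information-hiding protocols. In *Proc. of CSF*, pages 341–354, 2007.

[7] G. Danezis, C. Diaz, E. Käsper, and C. Troncoso. The wisdom of Crowds: Attacks and optimal constructions. In *Proc. of ESORICS*, 2009.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[9] J. Feigenbaum, A. Johnson, and P. Syverson. Probabilistic analysis of onion routing in a black-box model. *ACM Transactions on Information and System Security*, 15(3), 2012. arXiv:1111.2520.

[10] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60, 1993.

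[11] R. Guerraoui, A.-M. Kermarrec, A. Kucherenko, R. Pinot, and S. Voitovych. On the inherent anonymity of gossiping. In *Proc. of DISC*, 2023.

[12] M. Hajiaghayi, R. Kleinberg, T. Leighton, and H. Räcke. Oblivious routing on node-capacitated and directed graphs. In *Proc. of SODA*, 2005.

[13] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3), 1991.

[14] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1), 2001.

[15] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *Proc. of STOC*, 2005.

[16] A. Johnson and P. Syverson. More anonymous onion routing through trust. In *Proc. of CSF*, 2009.

[17] MHR. Khouzani and P. Malacaria. Generalised entropies and metric-invariant optimal countermeasures for information leakage under symmetric constraints. arXiv:1811.09652, 2018.

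[18] C. Kuhn, F. Kitzing, and T. Strufe. SoK on performance bounds in anonymous communication. In *Proc. of WPES*, 2020. arXiv:2011.08536.

[19] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[20] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *Proc. of SODA*, 2015.

[21] M. K. Reiter and A. D. Rubin. Crowds: Anonymity for Web transactions. *ACM Transactions on Information and System Security*, 1(1):66–92, 1998.

[22] G. Smith. On the foundations of quantitative information flow. In *Proc. of FoSSaCS*, 2009.

[23] S. Win. On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs and Combinatorics*, 5, 1989.

## 7 Appendix

**Proof of Proposition 4.5** Start from one edge joining two poles. In each of $L$ steps, replace every edge by two parallel paths of length two. Step $j$ creates $2\cdot4^{j-1}$ users, which we call *level $j$*. The final graph has $4^L$ edges and $n=\Theta(4^L)$ users.

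Let $q=2^{-L}$. Put $x_a=2^{-j}$ on level $j$ and $x_a=0$ on the poles, so that $\sum_a x_a=2^L-1$. By homogeneity there is no need to normalize.

A uniformly random shortest path between the poles uses each edge with probability $2^{-L}$, and visits each user of level $j$ with probability $2^{-j}$. Extend it from one fixed pole to $s$, and let $z_e$ be the probability that it uses $e$. If the path visits a user of $X$, it crosses $\delta(X)$, so $z$ supports $x$. Therefore

$$V^*_q(x)\le\Psi_q(x)\le(1+q)+2q\,2^L+q(2^L-1)=4.$$

Two users of level $j$ are at distance at least $2\cdot2^{L-j}$. Around each of them, give weight $q$ to each ball of radius $0,1,\dots,2^{L-j}-1$. Balls with different centres are disjoint. An edge of $G$ thus has load at most $2q$, and an edge to $s$ has load at most 1. These weights are feasible in (1), so for every $S$ containing level $j$,

$$\Psi_q(1_S)\ge2\cdot4^{j-1}\cdot2^{L-j}q=2^{j-1}.$$

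Now let $\Pi$ be deterministic. For each $B$ the observables partition the users, and $V(\Pi,B,x)$ is the sum of $x^*$ over the parts. Hence

$$V_q(\Pi,x)=\int_0^\infty V_q\big(\Pi,1_{\{a:\,x_a>t\}}\big)\,dt.$$

For $2^{-j-1}\le t<2^{-j}$, the set $\{a:x_a>t\}$ contains level $j$. Theorem 4.2 then gives

$$V_q(\Pi,x)\ \ge\ \sum_{j=1}^L2^{-j-1}\cdot\frac{2^{j-1}}3\ =\ \frac L{12}\ \ge\ \frac L{48}\,V_q^*(x).\qquad\square$$
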